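# A Short Proof of the Simple Regret Bound for Orthogonal Projection Pursuit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A function that is additive in unknown rotated coordinates can be optimized from noisy evaluations by diagonalizing an estimated Hessian and then running additive Thompson sampling. Mutný, Kirschner, and Krause (2020) bound the simple regret of this method when the components share one kernel and the Hessian at the starting point has distinct eigenvalues. We give a short, self-contained proof of their theorem, with dimension factor $d$ in place of $d^{3/2}$. It uses neither concentration on subspaces nor a cumulative regret bound. We keep two conventions that are implicit in the original statement, and show that neither can be dropped. First, the estimated eigenvectors are correctly oriented, which is immaterial for stationary and polynomial kernels. Second, the value of the design counts as a constant in the linear budget of the first stage.

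## 1 Introduction

Kernelized bandit algorithms search for the maximum of an unknown function using noisy evaluations. In high dimension they need structural assumptions, of which additivity is among the most useful. Mutný, Kirschner, and Krause (2020), cited below as MKK, showed that additivity can be exploited even when it holds only after an unknown rotation.

Their main result, Theorem 2, bounds the simple regret of a two-stage algorithm. The analysis develops a concentration inequality for regression on subspaces and an entrywise perturbation bound for eigenvectors. It then inserts enlarged confidence intervals into the cumulative regret analysis of Thompson sampling, and converts the result to simple regret. (We follow the proceedings version, which leaves details to an appendix that we have not seen.)

Much of this can be omitted. The first stage uses about as many distinct points as the Hessian has entries, so it suffices to bound the whole noise vector. The second stage returns the query with the best lower confidence bound, so a single successful round is enough.

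**Summary of Contributions**

- We prove the regret theorem of MKK for the same algorithm, under its assumptions and conventions. One standard inequality, proved in the Appendix, controls the noise in both stages.
- We replace the regret analysis of Thompson sampling by one application of Markov's inequality, which compares a count of rounds with a kernel determinant.
- We show why the two conventions are needed. For an interior starting point, a randomized design of sufficiently small fixed radius makes the second one unnecessary.

**Related Work** Frequentist analyses of Thompson sampling rest on the sample being optimistic with constant probability (Agrawal and Goyal 2013). To bound cumulative regret they must also control the other rounds, through saturated actions (Chowdhury and Gopalan 2017; Roy et al. 2026) or convexity (Abeille and Lazaric 2017).

The closest argument to ours is that of Wang et al. (2026) for noiseless observations. The idea of using one optimistic round with small posterior variance appears there. They find this round by combining a Chernoff count of optimistic rounds, a variance bound along subsequences based on Kolmogorov widths, and an envelope for the samples of all rounds. Our Lemma 5 finds it in one step. It needs no subsequence bound, and its envelope only has to hold with constant probability in each round.

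The remaining ingredients are known, and we include their short proofs. Lemma 3 follows Yu, Wang, and Samworth (2015). Enlarged confidence intervals appear in MKK and in Bogunovic and Krause (2021). The determinant facts are from Srinivas et al. (2010) and Krause and Ong (2011). Mutný and Krause (2022) study biased designs for general linear functionals.

**Problem Statement** Let $\mathcal D\subset\mathbb R^d$ lie in the ball of radius $\rho$ about the origin, and put $J=[-\rho,\rho]$. As in MKK, maxima over $\mathcal D$ are taken to be attained. A query at $x$ returns $y=f(x)+\eta$, with independent $\sigma^2$-subgaussian noise $\eta$. The simple regret of the returned point is $r_{\rm final}=\max_{\mathcal D}f-f(x_{\rm final})$.

**Assumption 1** (Regularity). *For a known kernel $\kappa$ we have $\|f\|_\kappa\le B$, and $f$ is $L$-Lipschitz.*

**Assumption 2** (Rotated additivity). *We have $f(x)=\tilde f(\mathbf Rx)$ with $\mathbf R$ orthogonal and $\|\tilde f\|_k\le B$. Here $k(z,z')=\sum_{i=1}^dk_0(z_i,z'_i)$ for a known, twice differentiable kernel $k_0$.*

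Both analyses evaluate $f$ at rotated points, so $L$ refers to the ball of radius $\rho$. For a ridge parameter $\lambda>0$, the maximum information gain of one component is
$$\tilde\gamma_T=\max_{u\in J^T}\log\det\big(\mathbf I+\lambda^{-1}[k_0(u_s,u_t)]_{s,t\le T}\big).$$
We fix $\delta\in(0,1/2)$. The notation $\tilde{\mathcal O}$ hides logarithmic factors, and constants that depend only on $\lambda$ and on $k_0$ over $J$.

## 2 The Two-Stage Algorithm

The *stencil* with step $h$ consists of the $N=d^2+d+1$ points $x_0$, $x_0\pm he_i$ and $x_0\pm h(e_i+e_j)$ for $i<j$, which are assumed to lie in $\mathcal D$.

**Algorithm 1** (MKK)

1. Query each stencil point $n$ times, using $T_R=nN$ evaluations. Form the least squares estimate $\tilde{\mathbf H}$ of $\mathbf H=\nabla^2f(x_0)$.
2. Diagonalize $\tilde{\mathbf H}=\mathbf Q^\top\tilde{\mathbf\Lambda}\mathbf Q$.
3. For $t=1,\dots,T$, draw $\alpha_t=\mu_t+\beta_tG_t$ and query $x_t\in\arg\max_{\mathcal X}\alpha_t$.
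4. Return the $x_t$ with the largest value of $\ell_t=\mu_t(x_t)-\beta_t\sigma_t(x_t)$.

**Posterior and Action Set** Here $\mu_t$ and $\sigma_t^2$ are the posterior mean and variance for the kernel $k(\mathbf Qx,\mathbf Qx')$ after $t-1$ rounds of step 3. Let $\psi(x)=k(\mathbf Qx,\cdot)$. Let $\Psi_t$ be the operator with rows $\psi(x_s)$, $s<t$, and put $\mathbf V_t=\lambda\mathbf I+\Psi_t^*\Psi_t$. Then
$$\mu_t(x)=\langle\psi(x),\mathbf V_t^{-1}\Psi_t^*y\rangle,\qquad \sigma_t(x)=\sqrt\lambda\,\|\mathbf V_t^{-1/2}\psi(x)\|.\tag{1}$$
Given the past, $G_t$ is a centered Gaussian process with the posterior covariance, so $G_t(x)\sim\mathcal N(0,\sigma_t^2(x))$. The widths $\beta_t$ are nondecreasing and determined by the past.

The action set $\mathcal X$ is either $\mathcal D$ or a *discretization*. By this we mean a finite subset of $\mathcal D$, possibly depending on $\mathbf Q$, that comes within $B/(L\sqrt T)$ of every point and has $\log|\mathcal X|=\tilde{\mathcal O}(d)$. A maximal separated subset qualifies, since it has at most $(1+2\rho L\sqrt T/B)^d$ points.

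**Noise** We use the self-normalized inequality of Abbasi-Yadkori, Pál, and Szepesvári (2011), in the Hilbert space form of Abbasi-Yadkori (2012).

**Lemma 1.** *Let $v_1,\dots,v_m$ be vectors in a separable Hilbert space, each $v_s$ chosen before the noise $\eta_s$ is drawn. Let $\mathbf K_t$ be the Gram matrix of $v_1,\dots,v_t$, and fix $\lambda>0$. With probability at least $1-\delta$, for all $t\le m$,*
$$\Big\|\Big(\lambda\mathbf I+\sum_{s\le t}v_sv_s^*\Big)^{-1/2}\sum_{s\le t}\eta_sv_s\Big\|^2\le\sigma^2\Big(\log\det(\mathbf I+\mathbf K_t/\lambda)+2\log\frac1\delta\Big).$$

## 3 Estimating the Rotation

**The Hessian** As in MKK, write $f(x)=\Phi(x)^\top\theta$ in the features of $\kappa$, with $\|\theta\|\le B$. Write $\mathbf H=\mathbf C\theta$ for a bounded linear map $\mathbf C$ into the symmetric matrices, which carry the Frobenius norm. Let $\Phi_h$ have the features of the stencil points as rows, and let $\bar y\in\mathbb R^N$ contain the averaged observations. The least squares estimate is $\tilde{\mathbf H}=\mathbf M\bar y$ with $\mathbf M=\mathbf C\Phi_h^+$.

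The *value* and the *bias* of the design are
$$\phi=\|\mathbf M\|^2,\qquad b=\|\mathbf M\Phi_h-\mathbf C\|.$$
Our analysis holds for every step $h$, and so for the one selected by MKK. Put $\xi=2N+4\log(2/\delta)$.

**Lemma 2.** *With probability at least $1-\delta/2$,*
$$\|\tilde{\mathbf H}-\mathbf H\|_F\le\epsilon(T_R):=\sigma\sqrt{N\xi\phi/T_R}+bB.\tag{2}$$

*Proof.* Let $\bar\eta$ be the averaged noise, so that $\tilde{\mathbf H}-\mathbf H=\mathbf M\bar\eta+(\mathbf M\Phi_h-\mathbf C)\theta$. Apply Lemma 1 at level $\delta/2$ with ridge parameter $n$, taking $v_s=e_j\in\mathbb R^N$ when query $s$ is at the $j$th stencil point. It gives $\frac n2\|\bar\eta\|^2\le\sigma^2(N\log2+2\log(2/\delta))$. Hence $\|\bar\eta\|^2\le\sigma^2N\xi/T_R$. ∎

**Sensitivity of the Eigenvectors** Additivity gives $\mathbf H=\mathbf R^\top\mathbf\Lambda\mathbf R$ with $\mathbf\Lambda$ diagonal.

**Assumption 3** (Eigenvalue gap). *The eigenvalues of $\mathbf H$ are at least $\Delta>0$ apart.*

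All components have the same kernel, so we may relabel coordinates to put both $\mathbf\Lambda$ and $\tilde{\mathbf\Lambda}$ in decreasing order. Lemma 1 of MKK compares $\mathbf Q$ with $\mathbf R$ up to a permutation only, which presupposes matching signs. We adopt the same *orientation convention*:
$$(\mathbf Q\mathbf R^\top)_{ii}\ge0\quad\text{for all } i.$$
This is no restriction if $k_0(-u,-v)=k_0(u,v)$, as for stationary and polynomial kernels, because the signs then do not affect the algorithm. Section 6 discusses other kernels.

**Lemma 3.** *If $\|\tilde{\mathbf H}-\mathbf H\|_F\le\epsilon$, then $g(x)=\tilde f(\mathbf Qx)$ satisfies $\sup_{\mathcal D}|f-g|\le3L\rho\epsilon/\Delta$.*

*Proof.* For symmetric matrices with sorted eigenvalues, the inequality of Hoffman and Wielandt (1953) states that $\|\tilde{\mathbf\Lambda}-\mathbf\Lambda\|_F\le\|\tilde{\mathbf H}-\mathbf H\|_F$. With $\mathbf U=\mathbf Q\mathbf R^\top$, the matrix
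$$\mathbf U\mathbf\Lambda-\mathbf\Lambda\mathbf U=\mathbf Q(\mathbf H-\tilde{\mathbf H})\mathbf R^\top+(\tilde{\mathbf\Lambda}-\mathbf\Lambda)\mathbf U$$
therefore has Frobenius norm at most $2\epsilon$. Its entries are $(\Lambda_{jj}-\Lambda_{ii})U_{ij}$. As $\mathbf U$ is orthogonal and $0\le U_{ii}\le1$,
$$\frac{4\epsilon^2}{\Delta^2}\ge\sum_{i\ne j}U_{ij}^2=\sum_i(1-U_{ii}^2)\ge\sum_i(1-U_{ii})=\tfrac12\|\mathbf Q-\mathbf R\|_F^2.$$
Finally, $|f(x)-g(x)|\le L\rho\|\mathbf Q-\mathbf R\|_F$ and $\sqrt8<3$. ∎

## 4 Regret Analysis

We condition on a first stage for which (2) holds. Then $g=\langle\tilde f,\psi(\cdot)\rangle$ is a fixed function, and on $\mathcal D$,
$$|f-g|\le\omega:=3L\rho\,\epsilon(T_R)/\Delta .$$

**Confidence Bounds** Let $\mathbf K_t$ be the Gram matrix of $\psi(x_1),\dots,\psi(x_t)$, and let $\gamma_t=\log\det(\mathbf I+\mathbf K_t/\lambda)$. We allow any widths with
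$$\beta_t\ge B+\lambda^{-1/2}\Big(\sigma\sqrt{\gamma_{t-1}+2\log(1/\delta)}+\omega\sqrt T\Big).\tag{3}$$

**Lemma 4.** *With probability at least $1-\delta$, we have $|\mu_t(x)-g(x)|\le\beta_t\sigma_t(x)$ for all $x\in\mathcal D$ and $t\le T$.*

*Proof.* Write the past observations as $y=\Psi_t\tilde f+e+\eta$, where $\|e\|\le\omega\sqrt T$. By (1),
$$\mu_t(x)-g(x)=\big\langle\mathbf V_t^{-1/2}\psi(x),\ \mathbf V_t^{-1/2}(-\lambda\tilde f+\Psi_t^*e+\Psi_t^*\eta)\big\rangle.$$
The right-hand vector is a sum of three terms. Since $\mathbf V_t\succeq\lambda\mathbf I$ and $\mathbf V_t\succeq\Psi_t^*\Psi_t$, the first two have norms at most $\sqrt\lambda B$ and $\|e\|$. Lemma 1 bounds the third, and Cauchy–Schwarz gives the claim. ∎

**The Determinant** Taking successive Schur complements gives the equality in
$$\prod_{t=1}^T\big(1+\sigma_t^2(x_t)/\lambda\big)=\det(\mathbf I+\mathbf K_T/\lambda)\le e^{d\tilde\gamma_T}.\tag{4}$$
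For the inequality, note that $\mathbf K_T$ is a sum of $d$ kernel matrices of $k_0$, and that for $\mathbf A,\mathbf A'\succeq0$,
$$\frac{\det(\mathbf I+\mathbf A+\mathbf A')}{\det(\mathbf I+\mathbf A')}=\det\big(\mathbf I+\mathbf A^{1/2}(\mathbf I+\mathbf A')^{-1}\mathbf A^{1/2}\big)\le\det(\mathbf I+\mathbf A).$$

**One Good Round** There is a number $c=\tilde{\mathcal O}(\sqrt d)$ such that in each round, given the past, with probability at least $31/32$,
$$G_t(x)\le c\,(\sigma_t(x)+1/T)\quad\text{for all }x\in\mathcal X.\tag{5}$$
For a discretization, this is a union bound with $c=\sqrt{2\log(32|\mathcal X|)}$. Section 5 proves it for $\mathcal X=\mathcal D$.

Let $x^*$ maximize $f$ over $\mathcal X$. Call round $t$ *good* if (5) holds and $G_t(x^*)\ge\sigma_t(x^*)$. A standard normal variable exceeds $1$ with probability greater than $5/32$. Thus each round is good with conditional probability at least $1/8$. Put
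$$a=\frac{16\,\big(d\tilde\gamma_T+\log(2/\delta)\big)}{T}.$$

**Lemma 5.** *If $a\le1$, then with probability at least $1-\delta/2$ some good round has $\sigma_t^2(x_t)\le\lambda a$.*

*Proof.* Let $m$ be the number of good rounds. Conditioning on one round at a time,
$$\mathbb E(1+a)^{-m}\le\Big(1-\frac{a}{8(1+a)}\Big)^T\le e^{-aT/16}=\frac\delta2\,e^{-d\tilde\gamma_T}.$$
If no good round has $\sigma_t^2(x_t)\le\lambda a$, then (4) gives $(1+a)^{-m}\ge e^{-d\tilde\gamma_T}$. By Markov's inequality, this has probability at most $\delta/2$. ∎

**Theorem 1** (Simple Regret). *Suppose Assumptions 1–3 and the orientation convention hold. Run Algorithm 1 on $\mathcal D$ or on a discretization, with widths satisfying (3). Then, with probability at least $1-2\delta$,*
$$r_{\rm final}\le\tilde{\mathcal O}\left(\frac{d\,\beta_T\,\tilde\gamma_T^{1/2}}{\sqrt T}\right).\tag{6}$$
*If $\epsilon(T_R)\le\epsilon_0/\sqrt T$ for a constant $\epsilon_0$, the misspecification term $\omega\sqrt T$ in (3) is at most $3L\rho\epsilon_0/\Delta$. This condition requires*
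$$T_R\ge\sigma^2N\xi\phi\,T/\epsilon_0^2,\tag{7}$$
*and any budget at least four times this bound suffices when $bB\le\epsilon_0/(2\sqrt T)$. For such designs the required budget is $T_R=\Theta(T)$, with $\phi$ counted as a constant.*

*Proof.* Suppose first that $a\le1$. The events of Lemmas 2, 4 and 5 hold together with probability at least $1-2\delta$. In the round $t$ provided by Lemma 5,
$$
\begin{aligned}
g(x^*)&\le\mu_t(x^*)+\beta_t\sigma_t(x^*)\le\alpha_t(x^*)\le\alpha_t(x_t)\\
&\le\ell_t+(1+c)\beta_t\sigma_t(x_t)+c\beta_t/T.
\end{aligned}
$$
By Lemma 4 and the return rule, $\ell_t\le\max_s\ell_s\le g(x_{\rm final})$. Passing from $g$ to $f$ and from $\mathcal X$ to $\mathcal D$ gives
$$r_{\rm final}\le(1+c)\beta_T\sqrt{\lambda a}+c\beta_T/T+2\omega+B/\sqrt T.$$
By (3), $B\le\beta_T$ and $\omega\le\beta_T\sqrt{\lambda/T}$. Since $a\ge1/T$, the right side is $\tilde{\mathcal O}(\beta_T\sqrt{da})$.

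If $a>1$, the same bound is immediate: with $\bar k=\max_Jk_0(u,u)$, we have $r_{\rm final}\le2\sup_{\mathcal D}|f|\le2B\sqrt{d\bar k}$.

As $\tilde\gamma_T\ge\log(1+\bar k/\lambda)$, we have $a=\tilde{\mathcal O}(d\tilde\gamma_T/T)$, which proves (6). The remaining statements follow from the definition of $\omega$ and from solving (2) for $T_R$. ∎

**Comparison with the Original Statement** The hypothesis on $\epsilon(T_R)$ in Theorem 2 of MKK is one choice of $\epsilon_0$, and their conclusion is (6) with $d^{3/2}$ in place of $d$. The parameters correspond as follows.

- Their width satisfies (3) for $\sigma=\lambda=1$ and the same $\omega$. We have restored the scaling in $\sigma$ and $\lambda$.
- Their $\omega$ has the factor $2Bd^3$ where ours has $3\rho$. We make the size of the domain explicit, and (3) permits any larger $\omega$.
- Our $\phi$ is their $\lambda_{\max}(\mathbf W)$, and both versions of $\xi$ are $\tilde{\mathcal O}(d^2)$.
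- The first term of (2) corresponds to their equation (6), from which they obtain $T_R=\Theta(T)$ with $\phi$ as a constant. They omit the bias there after requiring the design to make it small. Their design condition $\|\mathbf C-\mathbf A\Phi_h\|\le\varsigma\|\mathbf A\|$ gives $b\le\varsigma\|\mathbf A\|$, because $\mathbf C-\mathbf M\Phi_h=(\mathbf C-\mathbf A\Phi_h)(\mathbf I-\Phi_h^+\Phi_h)$.

## 5 Maximizing the Acquisition Function Exactly

It remains to prove (5) for $\mathcal X=\mathcal D$. Additivity reduces this to the one-dimensional estimate behind Kolmogorov's continuity theorem.

Given the past, write $G_t(x)=\sum_iG^i((\mathbf Qx)_i)$, where $G^i$ is the centered posterior of the $i$th component. Gaussian conditioning does not increase variances, and $k_0$ is Lipschitz on $J^2$. Hence
$$\mathbb E\big(G^i(u)-G^i(v)\big)^4\le3\big(k_0(u,u)-2k_0(u,v)+k_0(v,v)\big)^2=\mathcal O(|u-v|^2).$$
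In particular, we may take each $G^i$ to be continuous.

Divide $J$ into $2^j$ equal intervals, and let $\Omega_{ij}$ be the largest absolute increment of $G^i$ across one of them. Bounding the maximum of the fourth powers by their sum gives $\|\Omega_{ij}\|_{L^4}=\mathcal O(2^{-j/4})$. So for some $p=\mathcal O(\log(2dT))$, the variable $Y=2\sum_i\sum_{j\ge p}\Omega_{ij}$ satisfies $\|Y\|_{L^2}\le1/T$.

Now divide $J^d$ into $2^{pd}$ equal cubes. For each cube that meets $\mathbf Q\mathcal D$, choose a representative $x'\in\mathcal D$ with $\mathbf Qx'$ in that cube. If $\mathbf Qx$ lies in the same cube, binary expansion of each coordinate gives $|G_t(x)-G_t(x')|\le Y$. Taking $L^2$ norms gives $|\sigma_t(x)-\sigma_t(x')|\le1/T$.

Put $c'=\sqrt{2\log(64\cdot2^{pd})}$. With probability at least $63/64$, every representative satisfies $G_t(x')\le c'\sigma_t(x')$. By Markov's inequality, $Y\le8/T$ with probability at least $63/64$. On both events, (5) holds with $c=c'+8=\tilde{\mathcal O}(\sqrt d)$. ∎

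## 6 Examples and Extensions

This section concerns the two conventions. It is not needed for Theorem 1.

**Orientation Matters** Let $\mathcal X=\mathcal D=[-1,1]$, $f(x)=x-x^2$ and $\kappa(u,v)=k_0(u,v)=f(u)f(v)$. The choice $\mathbf Q=-1$ is a valid diagonalization. Every sample is then almost surely a nonzero multiple of $f(-x)$, so every query is $-1/2$ or $1$. The regret is at least $1/4$ for all $T$, although $\tilde\gamma_T=\mathcal O(\log T)$.

To allow arbitrary signs with an arbitrary kernel, run the algorithm with $k_0(u,v)+k_0(-u,-v)$. This kernel is invariant under sign changes and does not increase the norm of $\tilde f$. By the inequality following (4), it at most doubles $\tilde\gamma_T$. Thus (6) still holds.

**The Design Value Can Grow** Let $\kappa(x,x')=(1+x^\top x')^4$. Suppose a sequence of stencils has $b\to0$ with $\phi$ bounded. Along a subsequence, $h$ and $\mathbf M$ converge, so $\mathbf C=\mathbf M\Phi_h$ for some $h\ge0$. Every polynomial of degree at most four that vanishes on this stencil then has zero Hessian at $x_0$.

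Let $s$ be the first coordinate of $x-x_0$. The polynomial $s^2(s^2-h^2)$ gives a contradiction if $h>0$, and $s^2$ gives one if $h=0$. So for this kernel, the condition $\epsilon(T_R)\le\epsilon_0/\sqrt T$ forces $\phi\to\infty$, and the factor $\phi$ in (7) cannot be ignored.

**A Design with Linear Budget** The bias disappears if we estimate a different matrix with the same eigenvectors. The idea is that of principal Hessian directions (Li 1992).

**Proposition 1.** *In the setting of Theorem 1, let $d\ge2$ and let $x_0$ be interior to $\mathcal D$. Fix $h>0$ sufficiently small, depending on $f$, $x_0$ and $\mathcal D$ but not on $T$. Replace step 1 by $T_R$ queries at $x_0+hu_s$, with $u_s$ independent and uniform on the unit sphere. In step 2, diagonalize $\tilde{\mathbf S}=T_R^{-1}\sum_sy_su_su_s^\top$. Then (6) holds with probability at least $1-2\delta$ when (3) is used with*
$$\omega=\frac{6d^2(d+2)L\rho}{h^2\Delta}\,\tau,\qquad\tau=\sqrt{\frac{2(d\bar kB^2+\sigma^2)\log(4d^2/\delta)}{T_R}}.$$
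*In particular, $T_R=T$ keeps $\omega\sqrt T$ bounded.*

*Proof.* Let $\mathbf S=\mathbb E\tilde{\mathbf S}$, $w=\mathbf Ru$ and $z=\mathbf Rx_0$, and let $\tilde f_l$ be the components of $\tilde f$. Then
$$(\mathbf R\mathbf S\mathbf R^\top)_{ij}=\sum_l\mathbb E\big[\tilde f_l(z_l+hw_l)w_iw_j\big].$$
If $i\ne j$, one of $i,j$ differs from $l$. Reflecting that coordinate of $w$ shows that the $l$th term vanishes. Hence $\mathbf R$ diagonalizes $\mathbf S$ exactly.

Taylor expansion and the fourth moments of the sphere show that $\mathbf S$ is a multiple of $\mathbf I$ plus $h^2\mathbf H/(d(d+2))+o(h^2)$. For small $h$, its eigenvalues are therefore ordered like those of $\mathbf H$, with gaps at least $h^2\Delta/(2d(d+2))$.

Since $|f|^2\le d\bar kB^2$, each entry of $y_su_su_s^\top-\mathbf S$ is $(d\bar kB^2+\sigma^2)$-subgaussian. A union bound gives $\|\tilde{\mathbf S}-\mathbf S\|_F\le d\tau$ with probability at least $1-\delta/2$. Lemma 3, applied to $\mathbf S$ and $\tilde{\mathbf S}$, yields $|f-g|\le\omega$. This is all that the proof of (6) needs from the first stage. ∎

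## 7 Conclusion

The regret theorem for orthogonal projection pursuit models follows from a standard noise bound, an eigenvector estimate and the existence of one good round with small variance. That round exists with high probability because otherwise the kernel determinant would exceed the bound set by the information gain. The regret of the other rounds never has to be estimated.

## Appendix: Proof of Lemma 1

This is the usual method of mixtures, followed by truncation as in Whitehouse, Wu, and Ramdas (2023). Rescale the noise so that $\sigma=1$, and let $Z_t$ be the left side of the inequality.

Suppose first that the space is finite dimensional. For each vector $w$, the process
$$\exp\sum_{s\le t}\Big(\eta_s\langle w,v_s\rangle-\tfrac12\langle w,v_s\rangle^2\Big)$$
is a nonnegative supermartingale starting at $1$. So is its average over $w\sim\mathcal N(0,\mathbf I/\lambda)$. Completing the square shows that this average is $\det(\mathbf I+\mathbf K_t/\lambda)^{-1/2}e^{Z_t/2}$. By the maximal inequality for nonnegative supermartingales, the probability that it ever exceeds $1/\delta$ is at most $\delta$.

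In general, project the $v_s$ onto the first $q$ vectors of an orthonormal basis. Both sides of the inequality converge as $q\to\infty$, so any violation also occurs for all large $q$. Fatou's lemma bounds its probability by $\delta$. ∎
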